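# A Short Proof that MPE and MAP Inference in Possibilistic Networks Are NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benferhat, Levray and Tabia showed that the decision problems for the most plausible explanation (MPE) and the maximum a posteriori explanation (MAP) are NP-complete in min-based and product-based possibilistic networks. This paper gives one short proof for all four problems, for networks with finite domains and explicit tables of rational degrees. Hardness follows from a chain with one node per clause of a 3CNF formula. It holds with Boolean variables, degrees in {0,1}, one observed variable and at most four parents per node. Membership in NP follows by evaluating the chain rule on a single world.

## I. INTRODUCTION

A possibilistic network describes a possibility distribution by a directed acyclic graph and local tables, combined by either the minimum or the product. Two basic tasks are to find the most plausible values of all unobserved variables (MPE), or of some of them (MAP).

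The NP-completeness of the associated decision problems is due to Benferhat, Levray and Tabia [1], [2]. Their argument uses three translations: from 3SAT to networks, from min-based networks to SAT, and from product-based networks to weighted MaxSAT.

The closest other proofs concern Bayesian networks, where Cooper [3] and Shimony [4] established NP-hardness of marginal inference and of MPE. The textbook form of Cooper's reduction [5, Sect. 9.1] uses variable nodes, clause nodes and a chain of conjunction nodes. Park and Darwiche [6] use one node per variable and one per connective. Both constructions evaluate a formula gate by gate, and both can be adapted to possibility theory.

We keep the plan of reducing from 3SAT, the idea of a chain, and the standard use of a world as a certificate. The simplification is to replace the priors and the various gates by one rule:

> A node may always be false. It may be true only if its guard, a condition on its parents, holds.

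The first half of the rule makes every table normalised. The second half lets one node both enforce a clause and pass the evidence on to the preceding clause, so there are no conjunction nodes. The use of implications in place of equivalences is borrowed from the clause-form translation of Plaisted and Greenbaum [7]. The only result that the proof takes from the literature is the NP-completeness of 3SAT [8], [9].

Section II fixes notation. Section III defines the decision problems and shows that they ask the same question. Section IV proves the theorem. Section V, which the proof does not need, compares it with earlier arguments.

## II. BACKGROUND ON POSSIBILITY THEORY AND POSSIBILISTIC NETWORKS

Let $V$ be a finite set of variables with finite domains. A *world* $\omega$ assigns a value to each variable. A possibilistic network $\mathcal{PN}$ over $V$ consists of:

- a directed acyclic graph on $V$;
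- for each variable $X$, a table of degrees $\pi(x\mid u)\in[0,1]$, where $x$ is a value of $X$ and $u$ is an instantiation of its parents. The table is *normalised*: $\max_x\pi(x\mid u)=1$ for every $u$.

A world selects one entry in each table. Its degree is given by the chain rule

$$\pi(\omega)=\bigotimes_{X\in V}\pi\big(\omega_X\mid\omega_{\mathrm{par}(X)}\big),\tag{1}$$

where $\otimes$ is the minimum in a *min-based* network and the product in a *product-based* one. An event $\phi$ has degree $\Pi(\phi)=\max_{\omega\models\phi}\pi(\omega)$. As in [1], a network is *binary and Boolean* (B&B) if its variables are Boolean and its entries lie in $\{0,1\}$.

Inputs are written in the usual way: tables are listed entry by entry, and numbers are fractions of binary integers. Remark 1 covers other formats.

## III. INFERENCE IN POSSIBILISTIC NETWORKS

### A. The decision problems

**Definition 1.** The problem $\pi_\otimes$-D-MAP is as follows.

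**Input:** a network $\mathcal{PN}$ over $V$, an instantiation $e$ of a set $E\subseteq V$, a set $Q\subseteq V\setminus E$, and a threshold $t\in(0,1]$.

**Question:** does some instantiation $q$ of $Q$ satisfy $\Pi(q,e)\ge t$?

The problem $\pi_\otimes$-D-MPE is the case $Q=V\setminus E$.

**Definition 2.** The NP-complete problem D-3SAT [8], [9] is as follows.

**Input:** a formula $\Psi=C_1\wedge\dots\wedge C_m$ over $X_1,\dots,X_n$, where $m\ge1$ and each $C_j$ is a disjunction of at most three literals.

**Question:** does $\Psi$ have a model?

### B. One question for both queries

Since $\Pi$ is itself a maximum, $\max_q\Pi(q,e)=\max_{\omega\models e}\pi(\omega)$. Whatever $Q$ is, Definition 1 therefore asks:

$$\text{is there a world }\omega\models e\text{ with }\pi(\omega)\ge t\,?\tag{2}$$

## IV. COMPLEXITY OF MPE AND MAP INFERENCE

### A. From 3SAT to B&B possibilistic networks

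We identify true with 1 and false with 0.

**Definition 3.** Given $\Psi$ as in Definition 2, the network $\mathcal{PN}_\Psi$ has Boolean nodes $X_1,\dots,X_n,Y_1,\dots,Y_m$. The *guard* of $X_i$ is the constant 1. The guard of $Y_j$ is $Y_{j-1}\wedge C_j$, where $Y_0$ stands for the constant 1. A node with guard $g$ has the variables of $g$ as parents, and its table is

$$\pi(0\mid u)=1,\qquad \pi(1\mid u)=g(u).\tag{3}$$

Every arc goes forward in the listed order, and (3) is normalised. Each node has at most four parents, hence at most 32 entries. So $\mathcal{PN}_\Psi$ is a B&B network that can be built in polynomial time.

**Example 1.** For $\Psi=(X_1\vee X_2)\wedge\neg X_1$, the guards of $Y_1$ and $Y_2$ are $X_1\vee X_2$ and $Y_1\wedge\neg X_1$. In a world of degree 1, observing $Y_2=1$ forces $Y_1=1$ and $X_1=0$, and then $X_2=1$.

### B. NP-completeness

**Theorem 1.** *For both the minimum and the product, $\pi_\otimes$-D-MPE and $\pi_\otimes$-D-MAP are NP-complete. They remain so for B&B networks with at most four parents per node, one observed variable and $t=1$.*

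*Proof.* It suffices to treat question (2).

*Hardness.* Take $\mathcal{PN}_\Psi$, the evidence $Y_m=1$ and $t=1$. For either operator, a world has degree 1 exactly when all its selected entries equal 1. By (3), this means that it satisfies

$$Y_j\Rightarrow Y_{j-1}\wedge C_j\qquad(j=1,\dots,m).\tag{4}$$

If such a world has $Y_m=1$, then applying (4) for $j=m,\dots,1$ shows that it satisfies every clause. Conversely, a model of $\Psi$ extended by $Y_1=\dots=Y_m=1$ satisfies (4) and the evidence. So the answer to (2) is "yes" if and only if $\Psi$ is satisfiable.

*Membership.* Guess $\omega$, check that $\omega\models e$, evaluate (1), and compare the result with $t$. The selected entries occupy disjoint parts of the input. Hence the numerator and denominator of their minimum or product each have at most as many bits as the input. Fractions are compared by cross-multiplication, so the check is exact and takes polynomial time. ∎

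**Remark 1.** The membership argument also applies to compactly described tables whose entries can be computed as fractions in polynomial time. It applies as well when the nonzero degrees are powers $2^{-\alpha}$, as in the weighted MaxSAT translation of [1], even if only the integers $\alpha$ are written down. In that case, reject if a selected entry is 0. Otherwise, test whether the largest selected exponent (for the minimum) or the sum of the selected exponents (for the product) is at most $\lfloor\log_2(1/t)\rfloor$.

## V. RELATION TO EARLIER PROOFS

### A. The hardness constructions

For a 3CNF formula with $n$ variables and $m\ge3$ clauses, the constructions with one observed variable compare as follows.

| Construction | Nodes | Kinds of node | Table size, at most |
|---|---|---|---|
| Benferhat et al., as described in [1] | $n+m+1$ | variable, clause, global conjunction | $2^{m+1}$ |
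| Cooper, as presented in [5] | $n+2m-1$ | variable, clause, conjunction | 16 |
| Park and Darwiche [6], with binary $\vee,\wedge$ | $n$ plus one per connective | variable, $\neg$, $\vee$, $\wedge$ | 8 |
| Definition 3 | $n+m$ | variable, clause, both given by (3) | 32 |

Compared with [1], the proof dispenses with both translations to satisfiability problems and with the separate treatment of the two operators. It also avoids the global conjunction node, whose table must be stored compactly or split up for that reduction to be polynomial. Compared with an adaptation of the Bayesian constructions, the saving is more modest. There are fewer nodes and a single rule for the tables, and correctness comes down to (4). The price is a bound of four parents instead of two or three.

If many observations are allowed, one can delete the arcs between the $Y_j$ and observe them all. This is the familiar device of imposing a constraint through an observed child. With one observation, however, no reduction to Boolean networks of bounded depth exists unless NP has quasipolynomial-time algorithms.

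**Proposition 1.** *Fix $d\ge1$. For networks with Boolean variables, explicit tables, one observed variable and no directed path of more than $d$ arcs, question (2) can be decided in time $2^{O(\log^d N)}$, where $N$ is the input length.*

*Proof.* A node has at most $\log_2N$ parents. Hence the set $A$ consisting of the observed node and its ancestors has size $O(\log^dN)$. By normalisation, any instantiation of $A$ extends, in topological order, to a world that selects only entries equal to 1 outside $A$. No other extension has a larger degree. It therefore suffices to enumerate the instantiations of $A$ that agree with the evidence. ∎

### B. The translations to SAT and weighted MaxSAT

The translations of [1] remain useful for calling solvers, and their correctness also follows quickly from (2). Suppose that the variables are Boolean. As in [10], associate with each entry $\pi(x\mid u)$ the clause $\neg x\vee\neg u$. A world falsifies this clause exactly when it selects the entry.

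For the minimum, $\pi(\omega)\ge t$ means that $\omega$ selects no entry below $t$. So the witnesses of (2) are the models of $e$ and of the clauses of these entries.

For the product, suppose that each entry is 0 or $2^{-\alpha}$ with $\alpha$ a nonnegative integer. Give the clause of each entry $2^{-\alpha}<1$ the weight $\alpha$, and let $W$ be the sum of these weights. Call the evidence literals and the clauses of zero entries *hard*. Let $H$ be their number, and give each the same integer weight $M>\log_2(1/t)$.

A world satisfying all hard clauses has satisfied weight $W+MH+\log_2\pi(\omega)$. Any other world has satisfied weight at most $W+MH-M$. So the witnesses of (2) are exactly the worlds of satisfied weight at least $W+MH+\log_2t$. The condition $M>W$ used in [1] implies our condition on $M$ whenever $t\ge2^{-W}$. A smaller threshold can be raised to $2^{-W}$ without changing the answer to (2).

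## VI. CONCLUSIONS

The decision versions of possibilistic MPE and MAP both ask whether some world agreeing with the evidence reaches a threshold. The chain rule verifies such a world in polynomial time, and the implications (4) make its existence NP-hard to decide. These two facts give NP-completeness for min-based and product-based networks at once.
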